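# Wilks's Test Always Over-Rejects: The Rescaling Constant of High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logistic model has $p\approx\kappa n$ Gaussian covariates, the likelihood-ratio statistic for $\ell$ null coefficients converges to $\Lambda\chi^2_\ell$. The constant $\Lambda$ is defined implicitly by three nonlinear equations. Numerical solutions give $\Lambda>1$, which is the basis for the familiar warning that classical p-values are too small in high dimension. We prove this inequality throughout the region where the maximum likelihood estimate exists, for the model without intercept. The main result is $\Lambda\ge1+\kappa/(100(\kappa+12I))$, where $I\le1/4$ is the mean conditional variance of the label. An exact first-order expansion shows that the order $\kappa/I$ is correct for small $\kappa$. At the separability boundary we show that $\Lambda\to\infty$. Consequently the likelihood-ratio, Wald and score tests all exceed their nominal level, at every aspect ratio and signal strength in this region, and their asymptotic size tends to one at the boundary.

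## 1. Introduction

Logistic regression is used to decide which variables matter, and that decision usually rests on a chi-square approximation. Wilks's theorem justifies the approximation when the number of variables is fixed. When $p/n\to\kappa>0$ it fails. For $\ell$ null coefficients, twice the log-likelihood ratio satisfies

$$
2\,\mathrm{LLR}\ \xrightarrow{d}\ \Lambda(\kappa,\gamma)\,\chi^2_\ell ,
\tag{1}
$$

where $\gamma^2$ is the variance of the true logit [1–3].

The practical meaning of (1) depends on the sign of $\Lambda-1$. If $\Lambda<1$, the classical test remains valid and merely loses power. If $\Lambda>1$, it produces too many false discoveries. The second alternative is one of the three headline conclusions of the high-dimensional theory [3, §1.1]. The limit theorems, however, only identify $\Lambda$ through a nonlinear system. To our knowledge, the inequality $\Lambda>1$ has rested on solving that system numerically. It is not a generic consequence of overfitting: in Gaussian linear regression with known variance, the corresponding constant is exactly one for every $\kappa<1$.

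This paper proves the inequality. We establish three results.

1. **A global bound.** We show that $\Lambda\ge1+\kappa/350$ throughout the existence region. The full bound is stronger for strong signals.
2. **Behavior at both ends.** We compute the first-order term of $\Lambda$ as $\kappa\to0$, and show that $\Lambda$ diverges at the separability boundary.
3. **Consequences for testing.** The likelihood-ratio, Wald and score tests are strictly anti-conservative at every nominal level.

The results concern the Gaussian, intercept-free model in which (1) was proved. Section 6 lists what remains open.

## 2. Related work

**Likelihood theory in proportional dimension.** Sur, Chen and Candès [1] proved (1) under the global null. Sur and Candès [2] allowed a nonzero signal, and Zhao, Sur and Candès [3] allowed arbitrary covariance. Candès and Sur [4] located the existence boundary of the maximum likelihood estimate (MLE). Bellec and Koriyama [5] proved that the limiting system is solvable up to that boundary. We use these results as stated in Fact 3.1.

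**Analysis of the limiting system.** Bai, Mei, Wang and Xiong [6] expanded the system near $\kappa=0$ to prove over-confidence of the predicted probabilities for small $\kappa$. Chen and Mazumdar [7] use the same system to study the radial bias of the MLE. Taheri, Pedarsani and Thrampoulidis [8] obtained Fisher-information bounds on estimation error from systems of this kind. These results concern prediction and estimation. They do not determine the sign of $\Lambda-1$ across the existence region.

**Shape arguments.** Our proof uses classical tools: preservation of log-concavity under marginalization, the Brascamp–Lieb variance bound [9], and sign-change arguments for totally positive kernels [10].

## 3. Preliminaries

**Setting.** Write

$$
\sigma(t)=\frac1{1+e^{-t}},\qquad v=\sigma',\qquad \tau(t)=\tanh(t/2)=1-2\sigma(-t),
$$

and let $\varphi_s$ be the $N(0,s^2)$ density. We observe $n$ independent pairs with $x_i\sim N(0,\Sigma)$ in $\mathbb R^p$, $\Sigma\succ0$, and $\Pr(y_i=1\mid x_i)=\sigma(x_i^\top\theta)$ for $y_i\in\{0,1\}$. We assume $p/n\to\kappa$ and $\theta^\top\Sigma\theta\to\gamma^2<\infty$. The case $\gamma=0$ means $\theta=0$. For $Z\sim N(0,\gamma^2)$, put

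$$
I=\mathbb E\,v(Z)\le\min\Big\{\frac14,\ \frac1{\sqrt{2\pi}\,\gamma}\Big\}.
$$

**Margins.** The *true margin* $T$ has density $2\sigma(t)\varphi_\gamma(t)$, with $T=0$ if $\gamma=0$. Let $G\sim N(0,1)$ be independent of $T$. Given $\alpha\in\mathbb R$ and $s,\lambda>0$, define

$$
W=\alpha T+sG,\qquad
M=\arg\min_m\Big\{\log(1+e^{-m})+\frac{(m-W)^2}{2\lambda}\Big\},\qquad
\psi(W)=\sigma(-M).
$$

Thus $M=W+\lambda\psi(W)$. We call $M$ the *fitted margin* and $\psi=\psi(W)$ the *residual*. The existence threshold is

$$
\kappa_*(\gamma)=\min_{t\in\mathbb R}\mathbb E\,(G+tT)_-^2\le\tfrac12,\qquad u_-:=\max\{-u,0\}.
$$

**Fact 3.1** ([1–5]; see especially [3, Lemma 3.1, Eq. (18), Theorem 4.1]). *Let $0<\kappa<\kappa_*(\gamma)$. The MLE $\hat\theta$ exists with probability tending to one, and $\|\Sigma^{1/2}\hat\theta\|=O_P(1)$. The system*

$$
\mathbb E[T\psi]=0,\qquad \lambda^2\,\mathbb E\psi^2=\kappa s^2,\qquad \lambda\,\mathbb E[-\psi'(W)]=\kappa
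\tag{2}
$$

*has a unique solution with $s,\lambda>0$, where $\alpha$ is omitted if $\gamma=0$. For any fixed number $\ell$ of null coefficients, (1) holds with $\Lambda=s^2/\lambda$.*

System (2) is the system of [2, 3] after the substitutions $Q_1=T$, $Q_2=-W$ and $s^2=\kappa\sigma_\star^2$. From now on, $(\alpha,s,\lambda)$ denotes its solution.

## 4. The rescaling constant

Let $\nu$ be the residual-weighted law, defined by $\mathbb E_\nu F=\mathbb E[\psi F]/\mathbb E\psi$.

**Proposition 4.1** (Margin representation). *Both margins are centered under $\nu$: $\mathbb E_\nu T=\mathbb E_\nu M=0$. If $\gamma>0$, then $\alpha>0$ and*

$$
\Lambda=\alpha\,\frac{1-\mathbb E_\nu\tau(M)}{1-\mathbb E_\nu\tau(T)},
\qquad
z:=\frac{s^2}{\alpha^2}\ge\frac\kappa I .
\tag{3}
$$

The function $\tau$ is odd, so $\mathbb E_\nu\tau(M)$ and $\mathbb E_\nu\tau(T)$ measure the skewness of two centered variables. If both variables were symmetric, $\Lambda$ would equal the bias factor $\alpha$. The difficulty is to show that skewness never cancels that factor.

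## 5. Theoretical analysis

Core Result 1 bounds $\Lambda$ from below everywhere. Core Result 2 describes the two ends of the existence interval. Core Result 3 converts these into statements about tests. Proofs not given here are in the Supplement.

### 5.1 Core Result 1: the constant exceeds one

**Theorem 5.1** (Global lower bound). *For every $\gamma\ge0$ and every $0<\kappa<\kappa_*(\gamma)$,*

$$
\Lambda\ \ge\ 1+\frac{\kappa}{100\,(\kappa+12I)}\ \ge\ 1+\frac{\kappa}{350}.
$$

*If $\gamma>0$, then also $\Lambda\ge1+\frac1{100}\log\alpha$.*

The proof separates the cases $\Lambda>\alpha$ and $\Lambda\le\alpha$. An auxiliary estimate disposes of the first case and of the global null.

**Lemma 5.2** (Auxiliary estimates). *If $\gamma>0$, then $\alpha>1$, and*

$$
\alpha-1\ge\frac z{12}\ \text{ when }\Lambda\le\alpha,\qquad
\Lambda-1\ge\frac z{12+3z}\ \text{ when }\Lambda>\alpha .
$$

*If $\gamma=0$, then $\Lambda-1\ge s^2/(12\Lambda^2)\ge\kappa/12$.*

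The case $\Lambda\le\alpha$ is the substantive one. For example, the solution reported in [2] for $\kappa=0.1$ and $\gamma^2=5$ has $\alpha\approx1.168$ and $\Lambda\approx1.166$. In this case we control both skewness terms in (3).

**Lemma 5.3** (Skewness of the true margin). *If $\gamma>0$ and $\Lambda\le\alpha$, then $\mathbb E_\nu\tau(T)\ge0$.*

**Lemma 5.4** (Skewness of the fitted margin). *If $\gamma>0$ and $\Lambda\le\alpha$, then*

$$
1-\mathbb E_\nu\tau(M)\ \ge\ \frac1\alpha\Big(1+\frac{\log\alpha}{100}\Big).
$$

*Proof of Theorem 5.1.* Lemma 5.2 covers $\gamma=0$, so let $\gamma>0$. If $\Lambda\le\alpha$, then (3) and the three lemmas give

$$
\Lambda-1\ge\frac{\log\alpha}{100}\ge\frac{\log(1+z/12)}{100}\ge\frac{z}{100(12+z)}.
$$

If $\Lambda>\alpha$, then $\Lambda-1>\log\alpha>0$, and Lemma 5.2 again gives $\Lambda-1\ge z/(100(12+z))$. Finally, use $z\ge\kappa/I$, $\kappa<1/2$ and $I\le1/4$. ∎

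### 5.2 Core Result 2: the two ends of the existence interval

**Theorem 5.5** (First-order term). *Fix $\gamma>0$. As $\kappa\to0$,*

$$
\Lambda=1+c(\gamma)\,\frac\kappa I+o(\kappa),\qquad
c(\gamma)=\frac{\mathbb E[Z\tau(Z)v(Z)]}{2\,\mathbb E[Z^2v(Z)]}\in\Big[\frac3{2\pi^2},\frac14\Big].
$$

For small $\kappa$, Theorem 5.1 therefore has the correct dependence on both parameters, up to an absolute constant. For a strong signal the relevant quantity is $\kappa/I\asymp\kappa\gamma$, so a small aspect ratio alone does not make the classical test accurate.

**Theorem 5.6** (Divergence at the boundary). *For every fixed $\gamma\ge0$, $\Lambda\to\infty$ as $\kappa\uparrow\kappa_*(\gamma)$.*

### 5.3 Core Result 3: consequences for testing

The classical Wald statistic uses the observed information at the MLE. The classical score statistic uses it at the restricted MLE.

**Proposition 5.7** (Equivalence of the three tests). *In the setting of Fact 3.1, the Wald and score statistics for $\ell$ null coefficients both equal $2\,\mathrm{LLR}+o_P(1)$.*

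**Corollary 5.8** (Over-rejection). *Let $q$ be the upper $a$-quantile of $\chi^2_\ell$, where $0<a<1$. For every $\gamma\ge0$ and $0<\kappa<\kappa_*(\gamma)$, each of the three tests has asymptotic size*

$$
\Pr(\chi^2_\ell>q/\Lambda)\ \ge\ \Pr\Big(\chi^2_\ell>\frac q{1+\kappa/350}\Big)\ >\ a .
$$

*This size tends to one as $\kappa\uparrow\kappa_*(\gamma)$.*

The corollary follows directly from (1), Proposition 5.7 and Theorems 5.1 and 5.6.

### 5.4 New and borrowed ingredients

*Earlier work.* The limit law, the system and the threshold are from [1–5]. The inequality $\alpha>1$ is stated in [3]. Here it is only an intermediate step, and we prove the quantitative form that we need. The bound on $z$ in (3) is a Cauchy–Schwarz argument of the type used in [8]. Theorem 5.5 follows the local approach of [6], and Proposition 5.7 uses the leave-one-variable-out method of [1, 2].

*This paper.* The contribution is the global lower bound on $\Lambda$, the two skewness lemmas behind it, and the resulting statements about the size of the classical tests.

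## 6. Limitations

The constants in Theorem 5.1 are far from the first-order constant in Theorem 5.5. The proof uses the symmetry between the two labels, so it does not cover a nonzero intercept. We do not prove that $\Lambda$ increases with $\kappa$. Nor do we decide whether the case $\Lambda>\alpha$ ever occurs.

## 7. Conclusion

In the Gaussian logistic model without intercept, the classical chi-square approximation errs in the same direction throughout the existence region. The relative error in scale is of order $\kappa/I$ for small $\kappa$ and is unbounded near separability.

## Supplement: proofs

We repeatedly use Chebyshev's association inequality. Under any probability measure on the line, two nonincreasing functions have nonnegative covariance, and oppositely monotone functions have nonpositive covariance. Integrals without limits are over $(0,\infty)$.

### S1. Proof of Proposition 4.1

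The first equation of (2) says that $\mathbb E_\nu T=0$. Gaussian integration by parts and (2) give

$$
\mathbb E[\psi M]=\alpha\,\mathbb E[\psi T]+s^2\,\mathbb E\psi'+\lambda\,\mathbb E\psi^2=0 .
$$

Let $\gamma>0$. If $\alpha\le0$, then $\mathbb E[\psi\mid T]$ is nondecreasing in $T$. This gives $\mathbb E[T\psi]\ge\mathbb ET\,\mathbb E\psi>0$, contradicting (2). Hence $\alpha>0$.

The log-density of $T$ has derivative $\sigma(-t)-t/\gamma^2$. Integrating by parts in $T$ and using $\mathbb E[T\psi]=0$, we get

$$
\alpha\,\mathbb E[-\psi']=\mathbb E[\psi\,\sigma(-T)].
\tag{4}
$$

By (2), $\Lambda=\mathbb E\psi^2/\mathbb E[-\psi']$. Therefore $\Lambda=\alpha\,\mathbb E_\nu\sigma(-M)/\mathbb E_\nu\sigma(-T)$, which is the identity in (3).

Finally, $\mathbb E\sigma(-T)^2=I$. Applying Cauchy–Schwarz to (4) gives $\alpha\kappa/\lambda\le(\sqrt\kappa\,s/\lambda)\sqrt I$, that is, $z\ge\kappa/I$. ∎

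### S2. Reflection formulas

Put $\beta=1/\alpha$ if $\gamma>0$, and $\beta=1/\Lambda$ if $\gamma=0$. Define

$$
\varepsilon=1-\beta,\qquad r=\frac\beta2,\qquad \delta=\frac{\lambda-\beta s^2}2,\qquad U=W+\frac{\beta s^2}2 .
$$

For $\gamma>0$, the condition $\delta\ge0$ is equivalent to $\Lambda\le\alpha$. For $\gamma=0$ we have $\delta=0$.

**The proximal map.** The function $x(m)=m+\frac\lambda2\tau(m)$ is odd and increasing, with $x'=1+\lambda v$. Let $m(x)$ be its inverse, and set $P(x)=\sigma(m(x))$. Then $x(M)=W+\lambda/2=U+\delta$ and $\psi=P(-U-\delta)$. Define

$$
H(x)=\frac{P'(x)}{P(-x)}=\frac{P}{1+\lambda v},\qquad\text{where } P=P(x),\quad v=P(1-P).
$$

Direct calculation gives

$$
H(x)+H(-x)=m'(x),\qquad
H'=\frac{v(1+\lambda P^2)}{(1+\lambda v)^3}=\frac{H(1-H)}{\Omega},
\tag{5}
$$

where

$$
\Omega=(1+\lambda v)\Big(1+\frac{\lambda v}{1+\lambda P^2}\Big).
$$

In particular, $H$ is increasing. Since $(\log P)'(x)=H(-x)$, the function $P$ is log-concave.

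**The law of $(T,U)$.** For $\gamma>0$, let $\pi(t)=\varphi_\gamma(t)/\cosh(t/2)$. Using $2\sigma(t)=e^{t/2}/\cosh(t/2)$ and completing the square, we find that the density of $(T,U)$ under $\nu$ is proportional to

$$
g(u)\,\pi(t)\,\varphi_s(u-\alpha t),\qquad g(u)=e^{\beta u/2}P(-u-\delta).
\tag{6}
$$

Thus $U$ has density proportional to $gS$, where $S(u)=\int_{\mathbb R}\pi(t)\varphi_s(u-\alpha t)\,dt$ is even and log-concave. For $\gamma=0$, the same statement about $U$ holds with $S=\varphi_s$.

For $u\ge0$, put $\Delta(u)=\log\big(g(u)/g(-u)\big)$. Then

$$
\Delta(0)=0,\qquad \Delta'=\beta-J,\qquad J(u)=H(\delta+u)+H(\delta-u).
\tag{7}
$$

**The law of $M$.** Call a function $b$ on $(0,\infty)$ *admissible* if

$$
b(m)=\sigma(m)e^{-rm}d(m)
$$

for some positive, bounded, nonincreasing $d$.

Under $\nu$, the density of $M$ is proportional to $e^{\beta x/2}\sigma(-m)S(x-\delta)x'(m)$, where $x=x(m)$. For $m>0$, let $a(m)$ and $b(m)$ be the values of this density at $m$ and $-m$. **If $\delta\ge0$**, then

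$$
b\text{ is admissible},\qquad a=k\,e^{-\varepsilon m}b,\qquad \int m\,a=\int m\,b,
\tag{8}
$$

where $k$ is nondecreasing and $k\ge e^{\beta\lambda\tau/2}$. Indeed,

$$
d\propto e^{-\beta\lambda\tau/4}\,S(x+\delta)\,(1+\lambda v),\qquad
k=e^{\beta\lambda\tau/2}\,\frac{S(x-\delta)}{S(x+\delta)} .
$$

The stated properties of $d$ and $k$ hold because $S$ is even and log-concave. The last identity in (8) is $\mathbb E_\nu M=0$.

### S3. Proof of Lemma 5.2

**Claim.** *Let $b$ be admissible and let $m\le\omega(m)\le Cm$. If*

$$
\int\omega\,\Big(\frac{\beta\lambda}2\tau-\varepsilon m\Big)\,b\le0,
$$

*then $\beta<1$ and $1/\beta-1\ge\beta\lambda/(12C)$.*

The hypothesis forces $\varepsilon>0$, so $r<1/2$. Both $\tau(m)/m$ and $d$ are nonincreasing, and $\tau\sigma\ge1-3e^{-m}$. By Chebyshev's inequality,

$$
\frac{\int m\tau b}{\int m^2b}\ge\frac{\int m\tau\sigma e^{-rm}}{\int m^2\sigma e^{-rm}}
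\ge\frac{r^{-2}-3(1+r)^{-2}}{2r^{-3}}\ge\frac r3 .
$$

Hence $C\varepsilon\ge\beta^2\lambda/12$, which proves the claim.

**Case $\delta\ge0$.** By (8) and $e^y-1\ge y$,

$$
0=\int m(a-b)\ge\int m\Big(\frac{\beta\lambda}2\tau-\varepsilon m\Big)b .
$$

The claim gives $1/\beta-1\ge\beta\lambda/12$. For $\gamma>0$, we have $\beta\lambda\ge\beta^2s^2=z$. For $\gamma=0$, we have $\beta\lambda=s^2/\Lambda^2=\kappa/\mathbb E\psi^2\ge\kappa$.

**Case $\delta<0$.** Here $\gamma>0$. By (5) and the monotonicity of $H$, we have $J(u)\le m'(u)$. Hence

$$
\Delta(x(m))\ge\beta x(m)-m=\frac{\beta\lambda}2\tau(m)-\varepsilon m .
$$

Let $\mu(u)=\mathbb E_\nu[T\mid U=u]$. By (6), $\mu$ is odd and $\mu'(u)=(\alpha/s^2)\operatorname{Var}_\nu(T\mid U=u)$. The negative log-density of $T$ given $U$ has second derivative in $[c_0,c_0+\frac14]$, where $c_0=\gamma^{-2}+z^{-1}$. The Cramér–Rao and Brascamp–Lieb inequalities therefore place the conditional variance in $[(c_0+\frac14)^{-1},c_0^{-1}]$. So there is $\mu_0>0$ with

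$$
\mu_0\le\mu(u)/u\le(1+z/4)\,\mu_0\qquad(u>0).
$$

Since $\mathbb E_\nu T=0$,

$$
0=\int\mu(u)\,[g(u)-g(-u)]\,S(u)\,du\ \ge\ \int\mu(u)\,\Delta(u)\,g(-u)\,S(u)\,du .
$$

Substitute $u=x(m)$. This gives the hypothesis of the claim with $C=1+z/4$ and

$$
\omega=\frac{m\,\mu(x)}{\mu_0\,x},\qquad
d=\frac xm\,e^{-\beta\lambda\tau/4}\,\frac{P(x-\delta)}{P(x)}\,S(x)\,(1+\lambda v).
$$

Each factor of $d$ is bounded and nonincreasing; for the third, use the log-concavity of $P$. Thus $\alpha-1\ge\beta\lambda/(12+3z)$. Multiplying by $\beta s^2/\lambda=\Lambda/\alpha>1$ gives

$$
\Lambda-1\ge\Lambda-\frac\Lambda\alpha\ge\frac z{12+3z}.\qquad∎
$$

### S4. Proof of Lemma 5.3

**A single sign change.** Fix $u>0$, and use subscripts $\pm$ for values at $\delta\pm u$. Since $\delta\ge0$, we have $\delta+u\ge|\delta-u|$. Hence $v_+\le v_-$ and $P_+>P_-$, so $\Omega_+\le\Omega_-$. Also,

$$
H_+(1-H_+)-H_-(1-H_-)=(H_+-H_-)\,(1-J(u)).
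$$

By (5), $J'(u)=H'_+-H'_->0$ whenever $J(u)<1$.

Lemma 5.2 gives $\beta<1$, so $J$ can cross the level $\beta$ only upward. By (7), $\Delta$ first increases and then decreases, where either phase may be absent. Therefore there is $u_0\in[0,\infty]$ such that $g(u)-g(-u)$ is nonnegative for $u<u_0$ and nonpositive for $u>u_0$.

**Transfer to $T$.** For an odd function $o$ of at most linear growth, (6) gives

$$
\mathbb E_\nu\,o(T)=C_0\int[g(u)-g(-u)]\,\Phi_o(u)\,du,
$$

where $C_0>0$ does not depend on $o$ and

$$
\Phi_o(u)=\varphi_s(u)\int o(t)\,\pi(t)\,e^{-\alpha^2t^2/(2s^2)}\sinh(\alpha ut/s^2)\,dt .
$$

For $c_2>c_1>0$, the ratio $\sinh(c_2t)/\sinh(c_1t)$ increases in $t>0$, while $\tau(t)/t$ decreases. By Chebyshev's inequality, $\Phi_\tau/\Phi_{\mathrm{id}}$ is nonincreasing. It takes values in $(0,\frac12]$.

Let $c$ be its value at $u_0$, or its limit if $u_0$ is an endpoint. Then $[g(u)-g(-u)]\,(\Phi_\tau-c\,\Phi_{\mathrm{id}})\ge0$ for all $u>0$. Hence $\mathbb E_\nu\tau(T)\ge c\,\mathbb E_\nu T=0$. ∎

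### S5. Proof of Lemma 5.4

We use only (8) and $0<\beta<1$. Put

$$
\eta_0=\varepsilon-\frac{\beta\log(1/\beta)}{100}\in[0.99\,\varepsilon,\ \varepsilon].
$$

We must show that $\mathbb E_\nu\tau(M)=\int\tau\,(a-b)\le\eta_0$. Since $\int(a+b)=1$, it suffices to prove, for some $\eta\le\eta_0$, that

$$
\int(\tau-\eta)\,a\ \le\ \int(\tau+\eta)\,b .
\tag{9}
$$

#### Case 1: $\varepsilon\le1/4$

Take $\eta=0.99\,\varepsilon$, and put $a_0=e^{-\varepsilon m}b$.

*Step 1: a moment ratio.* Let $N(y)=\int m\sigma e^{-ym}$. Integrate by parts, and use $v\le e^{-m}$ and $\sigma\ge1-e^{-m}$. For $0<y\le5/8$ this gives

$$
-\frac{yN'(y)}{N(y)}=2+\frac{\int m^2v\,e^{-ym}}{N(y)}\le2+\frac{2y^2}{(1+y)(1+2y)}\le2.22 .
$$

Both $d$ and $e^{-\varepsilon m}$ are nonincreasing. Chebyshev's inequality therefore yields

$$
\frac{\int mb}{\int ma_0}\le\frac{N\big(\frac{1-\varepsilon}2\big)}{N\big(\frac{1+\varepsilon}2\big)}
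\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2.22}\le K:=e^{4.54\,\varepsilon}.
\tag{10}
$$

The last step uses the convexity bound $\log\frac{1+\varepsilon}{1-\varepsilon}\le4\varepsilon\log\frac53$.

*Step 2: a pointwise bound.* The minimum of $m+2/\tau(m)$ over $m>0$ is $2\log(1+\sqrt2)+2\sqrt2>4.59$. Thus, wherever $\tau>\eta$,

$$
\varepsilon m+\log\frac{\tau+\eta}{\tau-\eta}\ \ge\ \varepsilon m+\frac{2\eta}\tau\ \ge\ 0.99\cdot4.59\,\varepsilon\ >\ \log K .
$$

Consequently, for all $m>0$,

$$
K\,\frac{\tau-\eta}m\ \le\ w(m):=\frac{(\tau+\eta)\,e^{\varepsilon m}}m .
\tag{11}
$$

*Step 3: a monotone majorant.* The function $j=\tau-m\tau'$ increases from $0$ to $1$. So $(\tau-\eta)/m$ increases up to the point $m_c$ at which $j(m_c)=\eta$, and decreases afterwards. Define

$$
\zeta(m)=\sup_{m'\ge m}\frac{\tau(m')-\eta}{m'},
$$

which is positive and nonincreasing. We claim that $K\zeta\le w$. By (11), it suffices to show that $w$ is nonincreasing on $(0,m_c]$.

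The inequality $w'\le0$ is equivalent to $\varepsilon m(\tau+\eta)\le\eta+j$. Since $\eta\le\varepsilon\le\frac14$, it follows from

$$
m\big(\tau+\tfrac14\big)-4j\le0.99 .
$$

The power series of $j=\tau-(1-\tau^2)\operatorname{artanh}\tau$ shows that $j\ge\frac23\tau^3$. On $(0,m_c]$ we have $j\le\frac14$, so $\tau<0.73$ and $m=2\operatorname{artanh}\tau\le2.6\,\tau$. Therefore

$$
m\big(\tau+\tfrac14\big)-4j\ \le\ \big(2.6\,\tau^2-\tfrac83\tau^3\big)+0.65\,\tau\ \le\ 0.37+0.48<0.99,
$$

because the term in parentheses is largest at $\tau=0.65$. This proves the claim.

*Step 4: conclusion.* The function $k$ is nondecreasing and $\zeta$ is nonincreasing. By Chebyshev's inequality, (8) and (10),

$$
\int(\tau-\eta)a\le\int\zeta k\,ma_0\le\frac{\int ma}{\int ma_0}\int\zeta\,ma_0
\le K\int\zeta\,ma_0\le\int w\,ma_0=\int(\tau+\eta)b .
$$

#### Case 2: $\varepsilon\ge1/4$

Take $\eta=\eta_0$, and put $t=\log(3\alpha/4)\ge0$.

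*Step 1: a linear majorant.* The function $\frac83\sigma(-m)+0.35m$ is convex on $[0,\infty)$. It is smallest where $\tau^2=0.475$, and its minimum is $1.0069\ldots$

For $m\ge t$, we have $e^t\sigma(-m)\ge\sigma(-(m-t))$. For $0\le m<t$, we have $e^t\sigma(-m)\ge(1+t-m)/2$. In both ranges it follows that

$$
2\alpha\,\sigma(-m)+0.35m\ \ge\ 1.006+0.35t\ \ge\ 1+\frac{\log\alpha}{100}.
$$

After multiplication by $\beta$, this says $\tau-\eta\le0.35\,\beta m$. By (8),

$$
\int(\tau-\eta)\,a\le0.35\,\beta\int ma=0.35\,\beta\int mb .
$$

So it remains to show that $\int(\tau+\eta-0.35\,\beta m)\,b\ge0$.

*Step 2: the extremal tail.* The function in parentheses is concave, positive at $0$, and eventually negative. It therefore changes sign once, at some $m_1$. Since $d$ is nonincreasing, the integral is at least $d(m_1)$ times its value for $d\equiv1$.

Let $R=\int\sigma(-m)e^{-rm}\le\log2$. Using $\tau\sigma=\sigma-2v$ and $\int ve^{-rm}=\frac12-rR$, we obtain

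$$
\int\sigma e^{-rm}=\frac1r-R,\qquad
\int\tau\sigma e^{-rm}=\frac1r-1-\varepsilon R,\qquad
\int m\sigma e^{-rm}\le\frac1{r^2}.
$$

The value for $d\equiv1$ is therefore at least

$$
\frac{0.3+\eta}r-1-(\varepsilon+\eta)R
\ \ge\ \frac{0.6+1.98\,\varepsilon}{1-\varepsilon}-1-1.39\,\varepsilon
=\frac{1.39\,\varepsilon^2+1.59\,\varepsilon-0.4}{1-\varepsilon}.
$$

This is positive for $\varepsilon\ge1/4$, which proves (9). ∎

### S6. Proof of Theorem 5.5

Put $\xi=s^2$, and regard $F=\mathbb E[T\psi]$, $A=\mathbb E\psi^2$ and $B=\mathbb E[-\psi']$ as functions of $(\alpha,\xi,\lambda)$. They are $C^1$ near $(1,0,0)$ on $\xi\ge0$, and extend to $C^1$ functions on a full neighborhood. Inside the expectations, $\partial_\xi$ acts as $\frac12\partial_w^2$, and $\partial_\lambda\psi=\psi\psi'$. System (2) becomes

$$
F=0,\qquad \lambda=\kappa/B,\qquad \xi=\kappa A/B^2,
$$

and $\Lambda=A/B$.

At $(1,0,0)$ we have $\psi=\sigma(-T)$. For even $e$ and odd $o$, conditioning on $|T|$ gives

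$$
\mathbb E[\psi e(T)]=2\,\mathbb E[(ve)(Z)],\quad
\mathbb E[\psi^2e(T)]=\mathbb E[(ve)(Z)],\quad
\mathbb E[\psi\,o(T)]=0,\quad
\mathbb E\,o(T)=\mathbb E[(\tau o)(Z)].
$$

Write $D_1=\mathbb E[Z\tau(Z)v(Z)]$ and $D_2=\mathbb E[Z^2v(Z)]$. At the base point,

$$
F=0,\quad A=B=I,\quad \partial_\alpha F=-D_2,\quad \partial_\xi F=D_1/2,\quad \partial_\lambda F=0 .
$$

The implicit function theorem and the uniqueness in Fact 3.1 now give

$$
\lambda=\frac\kappa I+o(\kappa),\qquad \xi=\frac\kappa I+o(\kappa),\qquad \alpha-1=\frac{D_1}{2D_2}\,\frac\kappa I+o(\kappa).
$$

At the base point we also have $\partial_\alpha(A-B)=\mathbb E[Tv(T)(1-4\psi)]=D_1$, and

$$
(\partial_\xi+\partial_\lambda)(A-B)=\mathbb E\big[v(T)\big(7\psi-11\psi^2-\tfrac12\big)\big]
=-\tfrac12\,\mathbb E\,v''(Z)=\frac{D_1}{2\gamma^2}.
$$

Here we used $v''=v(1-6v)$, $v'=-\tau v$ and Gaussian integration by parts. Another integration by parts gives $D_2/\gamma^2=I-D_1$. Hence

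$$
A-B=\frac\kappa I\Big(\frac{D_1^2}{2D_2}+\frac{D_1}{2\gamma^2}\Big)+o(\kappa)=\frac{D_1}{2D_2}\,\kappa+o(\kappa).
$$

Dividing by $B$ proves the expansion.

Finally, $c(\gamma)$ is the average of the decreasing function $\tau(t)/(2t)\le\frac14$ under the weight $t^2v(t)\varphi_\gamma(t)$ on $(0,\infty)$. By Chebyshev's inequality, removing the factor $\varphi_\gamma$ can only lower this average. The resulting value is $3/(2\pi^2)$. ∎

### S7. Proof of Theorem 5.6

Suppose that $\Lambda$ stays bounded along a sequence $\kappa\uparrow\kappa_*$. If $\gamma>0$, then $\alpha$ stays bounded by Theorem 5.1. By (2), $s=\Lambda\sqrt\kappa/\|\psi\|_2\ge\sqrt\kappa$. Also, $\lambda=s^2/\Lambda\asymp s^2$.

First suppose that $s$ is bounded along a subsequence. Passing to a limit gives a solution of (2) at $\kappa=\kappa_*$ with $s,\lambda>0$. Let $t_*$ attain the minimum that defines $\kappa_*$, and put $Y=G+t_*T$. By (2), Gaussian integration by parts and $\psi>0$,

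$$
\sqrt{\kappa_*}\,\|\psi\|_2=-\mathbb E[\psi Y]<\mathbb E[\psi Y_-]\le\sqrt{\kappa_*}\,\|\psi\|_2 .
$$

This is a contradiction, so $s\to\infty$.

For $\gamma=0$, this contradicts Lemma 5.2. For $\gamma>0$, we have $\lambda/s\to\infty$ and $W/s\to G$. On the event $W>-\lambda/2$ we have $M>0$, so $\lambda\psi=M-W\ge W_-$. Fatou's lemma gives

$$
\kappa_*=\lim\mathbb E(\lambda\psi/s)^2\ge\mathbb E\,G_-^2=\tfrac12 .
$$

But $\kappa_*<\frac12$, because $t\mapsto\mathbb E(G+tT)_-^2$ has derivative $-2\,\mathbb ET\,\mathbb EG_-<0$ at $t=0$. ∎

### S8. Proof of Proposition 5.7

Place the tested variables last and whiten by a Cholesky factor. This preserves the null hypothesis and all three statistics. The design is then $X=[X_0,\Xi]$ with standard Gaussian entries, and the $n\times\ell$ block $\Xi$ is independent of $(X_0,y)$. Let $\mathcal I(\theta)=X^\top\operatorname{diag}(v(X\theta))X$ be the observed information.

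**Curvature.** Fix a small $\rho>0$. Apply the Gaussian singular-value bounds and a union bound over subsets of rows. With probability tending to one, $\|X\|\le3\sqrt n$, and every submatrix with at least $(1-\rho)n$ rows has smallest singular value at least $c\sqrt n$. If $\|\theta\|\le L$, at most $\rho n$ entries of $X\theta$ exceed $3L/\sqrt\rho$ in absolute value. Hence $\mathcal I(\theta)\succeq c_Ln\,\mathrm{Id}$ uniformly on that ball. By Fact 3.1, the MLE $\hat\theta$ and the restricted MLE $\hat\theta_0$ both have norm $O_P(1)$.

**One Newton step.** Write $\mathcal I_0=\mathcal I(\hat\theta_0)=X^\top DX$. The score at $\hat\theta_0$ is $(0,u)$, where $u=\Xi^\top(y-\sigma(X\hat\theta_0))=O_P(\sqrt n)$. Let $h=\mathcal I_0^{-1}(0,u)$, so $\|h\|=O_P(n^{-1/2})$. Let $h_2$ be its last block. Since $X_0^\top DXh=0$,

$$
Xh=\Pi\,\Xi\,h_2,\qquad \Pi=\mathrm{Id}-X_0(X_0^\top DX_0)^{-1}X_0^\top D .
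$$

The matrix $\Pi$ is independent of $\Xi$ and has norm $O_P(1)$. Therefore $\|Xh\|_\infty=O_P(\sqrt{(\log n)/n})$ and $\|Xh\|_2=O_P(1)$.

By Taylor's theorem, the score at $\hat\theta_0+h$ has norm at most $\|X\|\,\|Xh\|_\infty\|Xh\|_2=O_P(\sqrt{\log n})$. The curvature bound then gives

$$
\|\hat\theta-\hat\theta_0-h\|=O_P\big(\sqrt{\log n}/n\big),\qquad \|X(\hat\theta-\hat\theta_0)\|_\infty=o_P(1).
$$

**The three statistics.** Since $|(\log v)'|\le1$, the information on the segment from $\hat\theta_0$ to $\hat\theta$ lies between $(1-o_P(1))\mathcal I_0$ and $(1+o_P(1))\mathcal I_0$. Hence $2\,\mathrm{LLR}=h^\top\mathcal I_0h+o_P(1)$. Likewise, the Wald statistic is $h_2^\top[(\mathcal I_0^{-1})_{22}]^{-1}h_2+o_P(1)$. Both leading terms equal $u^\top(\mathcal I_0^{-1})_{22}\,u$, which is the score statistic. ∎
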